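\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{Hyperplane Distance Depth Determines\\ Every Full-Dimensional Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A depth measure summarizes a distribution by a function on the sample space, and a basic question is whether this summary loses information. For Tukey depth it can. We answer the question for the \emph{hyperplane distance depth (HDD)} of Durocher and Mashghdoust. In every dimension $d\ge2$, a Borel probability measure on $\R^d$ that is not concentrated on a hyperplane is uniquely determined by its HDD function. This condition is necessary, and no density, moment or general position assumption is needed. Equivalently, the law of the hyperplane through $d$ independent samples from such a measure, conditioned to be affinely independent, determines the measure. We deduce that the normalized depths of growing point sets in general position converge to the depth of a distribution that gives no mass to hyperplanes if and only if the point sets converge to that distribution.
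\end{abstract}

\section{Introduction}
Depth measures rank the points of $\R^d$ from central to outlying with respect to a data set or a distribution. Many have been proposed since the work of Tukey \cite{tukey}, and they are usually compared through properties such as convexity, invariance, robustness and ease of computation \cite{zuo}. Durocher and Mashghdoust \cite{hdd} introduced hyperplane distance depth (HDD), the sum of the distances from a query point to the hyperplanes spanned by the data. They examined several of these properties and gave algorithms for depth queries and for finding a median.

A further property, not considered in \cite{hdd}, is \emph{characterization}: different distributions should have different depth functions. When it fails, no comparison of population depths can tell certain distributions apart. Nagy \cite{nagy} describes this as perhaps the most fundamental problem in the theory of data depth, and shows that Tukey depth fails it.

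One might expect HDD to fail as well. It keeps only the hyperplane through each $d$-tuple of data points, and forgets where the points lie within that hyperplane. For a density $f$ in the plane, the line $\ell$ through two samples has density proportional to
\[
\int_\ell\int_\ell f(x)f(y)\,\|x-y\|\,dx\,dy ,
\]
so recovering $f$ is a nonlinear problem of tomography. For a singular distribution this formula is not even available.

We prove that nothing is lost: \emph{HDD determines every probability measure on $\R^d$ that is not concentrated on a hyperplane} (Theorem~\ref{thm:main}). Section~\ref{sec:results} states this result and derives two consequences, and Section~\ref{sec:proof} contains the proof.

\section{Related Work}\label{sec:related}
We recall what is known about characterization for three related depths. Throughout, $X,X_1,X_2,\dots$ are independent samples from a Borel probability measure $\mu$ on $\R^d$.

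\begin{definition}[Tukey Depth \cite{tukey}]
The \emph{Tukey depth} of $q$ is the infimum of the $\mu$-masses of closed half-spaces containing $q$.
\end{definition}
Tukey depth determines finitely supported measures \cite{struyf,kosh02}. It does not determine general measures in any dimension $d\ge2$ \cite{nagy}.

\begin{definition}[Fermat-Weber Depth]
The \emph{Fermat-Weber depth} of $q$ is $\Ex[\,\|q-X\|-\|X\|\,]$.
\end{definition}
This function determines every $\mu$ \cite{kolt}. Unlike HDD, it depends linearly on $\mu$.

\begin{definition}[Oja Depth \cite{oja}]
When $\mu$ has a finite mean, the \emph{Oja depth} of $q$ is the expected volume of the simplex with vertices $q,X_1,\dots,X_d$.
\end{definition}
This is the closest relative of HDD: it weights the distance to each hyperplane by the volume of the simplex that spans the hyperplane. These weights make Oja depth a mixed volume of zonoids, and Koshevoy \cite{kosh03} obtained characterization for compactly supported measures of full dimension. That structure is lost when the weights are removed.

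Our proof borrows from three areas. First, Anari, Oveis Gharan and Vinzant \cite{aov} and Br\"and\'en and Huh \cite{bh} proved that the basis polynomial of a matroid is log-concave, and Murai, Nagaoka and Yazawa \cite{mny} determined when it is strictly so. Section~\ref{sec:flats} adapts the latter argument to measures. The finitely supported case of our theorem is essentially a consequence of their result.

Second, the law of the random hyperplane is formally the complex Monge--Amp\`ere measure of the function $\xi\mapsto\Ex\log|\xi\cdot(X,1)|$ on complex projective space. Dinew \cite{dinew} proved uniqueness for that equation when the measure vanishes on pluripolar sets. Without this condition uniqueness fails in general \cite{cg}. We do not use the correspondence, but the last step of Theorem~\ref{thm:pencils} follows Calabi's idea of testing an equation against a difference of potentials (see \cite{gz}), with a bounded test function as in \cite{benilan}. Most of our work concerns the case in which these potentials are infinite.

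Third, to handle that case we rescale a measure around a typical point, as in the theory of tangent measures \cite{mattila}.

\section{Results}\label{sec:results}
This section extends HDD from point sets to distributions and states what it determines. We assume $d\ge2$.

\subsection{Definition}
For a set $P$ of $n$ points in general position, the HDD $D_P(q)$ of \cite{hdd} is the sum of the distances from $q$ to the $\binom nd$ hyperplanes spanned by $P$.

\begin{definition}[Hyperplane distance depth of a distribution]
Suppose that $X_1,\dots,X_d$ are affinely independent with positive probability. The \emph{hyperplane law} $\Gamma_\mu$ is the law of their affine hull, conditioned on this event. The HDD of $q$ relative to $\mu$ is
\begin{equation}\label{eq:def}
D_\mu(q)=\int\bigl(\dist(q,H)-\dist(0,H)\bigr)\,d\Gamma_\mu(H).
\end{equation}
We call $\mu$ \emph{full-dimensional} if $\mu(H)<1$ for every hyperplane $H$.
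\end{definition}

The integrand is bounded by $\|q\|$, so no moments are needed. If $\mu$ is uniform on $P$, then $D_\mu(q)=(D_P(q)-D_P(0))/\binom nd$.

\subsection{Properties}
\begin{theorem}\label{thm:radon}
The function $D_\mu$ determines $\Gamma_\mu$.
\end{theorem}
\begin{proof}
For a Schwartz function $\varphi$, let $R\varphi(H)$ be its integral over $H$. The Laplacian of $\dist(\cdot,H)$ is twice the surface measure on $H$, so
\begin{equation}\label{eq:radon}
\int D_\mu\,\Delta\varphi\,dq=2\int R\varphi\,d\Gamma_\mu .
\end{equation}
It is standard that the integrals of the functions $R\varphi$ determine any finite measure $\Gamma$ on hyperplanes. To see this, write $H=\{q:u\cdot q=t\}$ and view $\Gamma$ as a measure on $S^{d-1}\times\R$ invariant under $(u,t)\mapsto(-u,-t)$. Choose $\widehat\varphi(\tau u)=a(u)b(\tau)$ for $\tau>0$, where $a$ is smooth and $b\in C_c^\infty(0,\infty)$. The Fourier slice theorem gives
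\[
\int R\varphi\,d\Gamma=\frac1\pi\int_0^\infty b(\tau)\int a(u)e^{i\tau t}\,d\Gamma(u,t)\,d\tau .
\]
Thus the inner integral is determined for $\tau>0$, and by conjugation and continuity for all $\tau$. These values determine $\Gamma$.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\mu$ be a full-dimensional Borel probability measure on $\R^d$, and let $\nu$ be any Borel probability measure whose hyperplane law is defined. If $\Gamma_\mu=\Gamma_\nu$, then $\mu=\nu$. Consequently, if $D_\mu=D_\nu$, then $\mu=\nu$.
\end{theorem}

The hypothesis is necessary, since all measures on a given hyperplane for which the depth is defined have the same depth. Before proving the theorem we give two consequences.

\begin{corollary}\label{cor:flats}
Let $1\le k\le d-1$. A probability measure that is not concentrated on a $k$-flat is determined by the law of the $k$-flat through $k+1$ independent samples, conditioned to be affinely independent.
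\end{corollary}
\begin{proof}
Let $\mu$ be such a measure, and let $\nu$ give the same law. By Fubini's theorem, almost every linear map $A:\R^d\to\R^{k+1}$ preserves the affine independence of almost every affinely independent sample of at most $k+2$ points from either measure. For such $A$, the image $A\mu$ is full-dimensional and has the same hyperplane law as $A\nu$. Hence $A\mu=A\nu$ for almost every $A$, and $\mu$ and $\nu$ have the same Fourier transform.
\end{proof}

\begin{corollary}\label{cor:conv}
Suppose that $\mu$ gives mass zero to every hyperplane. Let $P_1,P_2,\dots$ be finite sets in general position with $|P_n|\to\infty$, and let $\mu_n$ be uniform on $P_n$. Then $D_{\mu_n}\to D_\mu$ pointwise if and only if $\mu_n\to\mu$ weakly.
\end{corollary}
\begin{proof}
A sample of $d$ points from $\mu_n$ is affinely independent with probability tending to $1$. If $\mu_n\to\mu$, the continuous mapping theorem gives $\Gamma_{\mu_n}\to\Gamma_\mu$, and the integrand in \eqref{eq:def} is bounded and continuous.

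Conversely, suppose that the depths converge. Embed $\R^d$ in projective space, and take any subsequence along which the joint law of the $d$ sample points and their hyperplane converges. In the limit the points are independent with some law $\nu$, and they lie on a hyperplane with some law $\Gamma$. Since $R\varphi$ vanishes at infinity, \eqref{eq:radon} shows that $\Gamma$ agrees with $\Gamma_\mu$ on affine hyperplanes. Both have mass $1$, so $\Gamma=\Gamma_\mu$.

Suppose that a proper projective flat has positive $\nu$-mass, and let $F$ be a minimal one. With positive probability some of the $d$ points span $F$, so $\Gamma_\mu\{H:H\supset F\}>0$. This is impossible, because any fixed projective point and $d$ samples from $\mu$ are almost surely independent. Hence $\nu$ is a measure on $\R^d$ with $\Gamma_\nu=\Gamma_\mu$, and Theorem~\ref{thm:main} gives $\nu=\mu$.
\end{proof}

\section{Recovering a Distribution from Its Hyperplanes}\label{sec:proof}
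The difference of two hyperplane laws is an average of signed measures on pencils of hyperplanes, and each of these is a projection of the difference of the two distributions. We prove Theorem~\ref{thm:main} by showing: a) that these projections have no atoms, b) that they cannot cancel one another, so that they all vanish, and c) that the distributions are then equal.

\subsection{Notation}
We use homogeneous coordinates. Let $E$ be a Euclidean space of dimension $d+1$. Points of the projective space $\PP(E)$ are unit vectors up to sign, and we identify a linear subspace with the set of its points. A tuple $S$ of points has span $\spn S$, and is \emph{independent} if it is linearly independent. All measures are finite and Borel, and are positive unless called signed. We write $|\alpha|$ for the variation of a signed measure $\alpha$. A measure is \emph{spanning} if it is not concentrated on a proper subspace.

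For a subspace $F$, let $\pi_F:\PP(E)\setminus F\to\PP(E/F)$ be the projection, where $E/F$ is identified with $F^\perp$. For a signed measure $\alpha$, let $\pi_F\alpha$ be the image of its restriction to the complement of $F$. We abbreviate $\pi_{\spn S}$ to $\pi_S$. Projections of spanning measures are spanning. If $F\subset F'$ and $x\notin F$, then
\begin{equation}\label{eq:factor}
\dist(x,F')=\dist(x,F)\,\dist(\pi_Fx,F'/F),
\end{equation}
where each distance is from a unit vector to a subspace, and so lies in $[0,1]$.

For a measure $w$, let $\Lambda(w)$ be the image under $S\mapsto\spn S$ of the product measure $w^d$ restricted to independent tuples. Relative to $w$, a subspace or point $F$ is \emph{null} if $w(F)=0$, and is \emph{polar} if
\[
\int\log\frac1{\dist(x,F)}\,dw(x)=\infty .
\]
A subspace that contains a polar subspace is polar.

For $y\notin F$, let $\kappa(F,y)$ be the weak limit, as $s\to0$, of the normalized restriction of $w$ to $\{u\notin F:\dist(\pi_Fu,\pi_Fy)<s\}$. Fix $F$. By the Besicovitch differentiation theorem \cite[Chapter 2]{mattila}, this limit exists for $w$-almost every $y\notin F$, and it is the conditional law of $w$ given the projection $\pi_Fy$. In particular, for almost every $y$ it is concentrated on $\spn{F,y}\setminus F$.

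\subsection{Removing Atoms}\label{sec:flats}
\begin{lemma}\label{lem:atoms}
Let $v$ be a spanning measure on a projective space of dimension at least $1$, and let $\alpha\ll v$ be a signed measure. If the complement of $\{x\}$ has $\alpha$-mass zero for $v$-almost every $x$, then $\alpha$ has total mass zero and no atoms.
\end{lemma}
\begin{proof}
Let $e$ be the total mass of $\alpha$, so that $\alpha(\{x\})=e$ for $v$-almost every $x$. If $e\ne0$, then $v$ is concentrated on a finite number $n\ge2$ of such points, and $e=ne$, a contradiction. Thus $e=0$. Every atom of $\alpha$ is an atom of $v$, so there are none.
\end{proof}

\begin{lemma}\label{lem:matroid}
Let $\mu,\nu$ be spanning measures on $\PP(E)$ with $\Lambda(\mu)=\Lambda(\nu)$. Put $w=(\mu+\nu)/2$ and $h=\nu-\mu$. For $w^{d-1}$-almost every independent $S$, the signed measure $\pi_Sh$ has total mass zero and no atoms.
\end{lemma}
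\begin{proof}
On the projective space of a vector space of dimension $m$, let $I(\alpha_1,\dots,\alpha_m)$ be the mass that $\alpha_1\otimes\dots\otimes\alpha_m$ gives to independent tuples. This form is symmetric and multilinear, and we use exponents for repeated arguments. For $m\ge2$ and a spanning measure $v$, put $B(\alpha,\beta)=I(\alpha,\beta,v^{m-2})$, where $\alpha,\beta$ have bounded densities with respect to $v$. We claim that
\begin{equation}\label{eq:af}
B(\alpha,v)^2\ge B(\alpha,\alpha)\,B(v,v).
\end{equation}
We use the following fact \cite[Theorem 4.2 and Lemma 2.7]{aov}: if $A$ is the Hessian at $\mathbf 1=(1,\dots,1)$ of the basis generating polynomial of a matroid, then $(a^TA\mathbf1)^2\ge(a^TAa)(\mathbf1^TA\mathbf1)$ for every real vector $a$. Apply it to the linear matroid of $n$ independent samples $x_i$ from the normalization of $v$, with $a_i=(d\alpha/dv)(x_i)$. The law of large numbers for U-statistics gives \eqref{eq:af}.

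Since $B(v,v)>0$, the form $B$ is negative semidefinite on the orthogonal complement of $v$. An isotropic vector of a semidefinite form is in its kernel, so
\begin{equation}\label{eq:kernel}
B(\alpha,v)=B(\alpha,\alpha)=0\quad\Longrightarrow\quad B(\alpha,\beta)=0\text{ for all }\beta .
\end{equation}

Let $N=d+1$, $\mu_t=\mu+th$ and $p(t)=I(\mu_t^N)>0$ for $0\le t\le1$. By \eqref{eq:af}, the function $f=p^{1/N}$ is concave. For every $\alpha$, the number $I(\alpha,\mu^d)$ is the integral of $\alpha(\PP(E)\setminus H)$ against $\Lambda(\mu)$, so it equals $I(\alpha,\nu^d)$. Hence $p'(0)=p'(1)=N(p(1)-p(0))$. If $f(1)>f(0)$, then
\[
f'(1)=\frac{f(1)^N-f(0)^N}{f(1)^{N-1}}>f(1)-f(0),
\]
contradicting concavity. By symmetry $f(0)=f(1)$. Thus $f'(0)=f'(1)=0$, and $p$ is constant.

For an independent $j$-tuple $S$, define
\[
a(S)=I\bigl(\pi_Sh,(\pi_Sw)^{d-j}\bigr),\qquad b(S)=I\bigl(\pi_Sh,\pi_Sh,(\pi_Sw)^{d-j-1}\bigr),
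\]
for $j\le d$ and $j\le d-1$, respectively. Both vanish for the empty tuple, because $p'(1/2)=p''(1/2)=0$. If $a(S)=b(S)=0$, then \eqref{eq:kernel} in $E/\spn S$ gives $a(S,x)=0$ for almost every $x\notin\spn S$. If also $j\le d-2$, then $b(S,x)\le0$ by \eqref{eq:af}. Its integral over $x\notin\spn S$ is $b(S)=0$, so it vanishes almost everywhere too.

By induction, $a(S,x)=0$ for almost every independent $d$-tuple $(S,x)$. This number is the $\pi_Sh$-mass of the complement of $\{\pi_Sx\}$. Lemma~\ref{lem:atoms} completes the proof.
\end{proof}

\subsection{Finite Potentials}
For a signed measure $\sigma$ on a projective space, its \emph{potential} is $G\sigma(x)=\int G(x,y)\,d\sigma(y)$, where $G(x,y)=\log(1/\dist(x,y))\ge0$. Here $\dist(x,y)$ is the sine of the angle between $x$ and $y$.

\begin{lemma}\label{lem:energy}
Let $\sigma\neq0$ be a signed measure of total mass zero on the projective line or plane, with $G|\sigma|<\infty$ at $|\sigma|$-almost every point. Then, for every $c\in\R$,
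\[
\int\arctan(c+G\sigma)\,d\sigma>0 .
\]
\end{lemma}
\begin{proof}
Let $dx$ be the uniform probability measure. On the line $\R/\pi\mathbb Z$, let $P_t$ be the Poisson semigroup, which multiplies $e^{2in\theta}$ by $e^{-|n|t}$. On the plane, let $P_t$ be the heat semigroup. Both are symmetric Markov semigroups with smooth kernels and spectral gap at least $1$. Their generators $A$ satisfy $-AG(\cdot,y)=k(\delta_y-1)$ for a constant $k>0$. On the line this follows from $-\log|2\sin\theta|=\sum_{n\ge1}\cos(2n\theta)/n$. On the plane it follows from $\Delta\log\sin\theta=-1$ away from the logarithmic pole.

For a measure $\tau$, the function $V=G\tau$ is therefore lower semicontinuous with $P_tV\le V+Ct$. If $V(z)<\infty$, semicontinuity gives $P_t[(V(z)-V)^+](z)\to0$, and together these facts give $P_t[\,|V-V(z)|\,](z)\to0$. Hence $v=G\sigma$ satisfies $P_t[\,|v-v(z)|\,](z)\to0$ for $|\sigma|$-almost every $z$.

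Put $v_t=P_tv$, $u_t=\arctan(c+v_t)$ and $u=\arctan(c+v)$, and let $\mathcal E$ be the Dirichlet form of the semigroup. Since $\arctan$ is increasing and $1$-Lipschitz,
\[
k\int P_tu_t\,d\sigma=-\int u_t\,Av_t\,dx=\mathcal E(u_t,v_t)\ge\mathcal E(u_t,u_t)\ge\operatorname{Var}(u_t).
\]
We have $|P_tu_t(z)-u(z)|\le P_{2t}[\,|v-v(z)|\,](z)$, and $v_t\to v$ in $L^1(dx)$. Letting $t\to0$ gives $k\int u\,d\sigma\ge\operatorname{Var}(u)$. If this variance were zero, $v$ would be constant almost everywhere, and $k\sigma=-Av=0$.
\end{proof}

\subsection{Polar Lines in the Plane}
Lemma~\ref{lem:energy} says nothing about infinite potentials. We now show that a random line of infinite potential and zero mass reveals one of its two sample points. The reason is that three random points in separate locations cannot be both collinear and pairwise independent, even approximately, unless their line has a large atom.

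\begin{lemma}\label{lem:three}
Let $\eta_n\to0$. For $i=1,2,3$, let $\alpha_i^n$ be a probability measure on the strip $\{(s,t)\in\R^2:|s-(i-2)|\le\eta_n\}$. Let $\lambda_{ij}^n$ be the law of the line through independent samples from $\alpha_i^n$ and $\alpha_j^n$. Suppose that all atoms of each $\lambda_{12}^n$ have mass less than $1/2$. Then the total variation distances between $\lambda_{12}^n,\lambda_{13}^n,\lambda_{23}^n$ cannot all tend to zero.
\end{lemma}
\begin{proof}
Suppose that they do. View lines as affine functions of $s$, with the supremum norm on $[-2,2]$. By the assumption on atoms, the infimum of the radii of closed balls with $\lambda_{12}^n$-mass at least $1/2$ is positive. Choose such a ball, with center $\ell_n$ and radius $\rho_n$ less than twice the infimum. Apply the map $(s,t)\mapsto(s,(t-\ell_n(s))/\rho_n)$, which preserves the strips. The closed unit ball now has mass at least $1/2$, and every ball of radius $1/2$ has mass less than $1/2$.

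Pass to a subsequence along which $\alpha_i^n\to\alpha_i$ and $\lambda_{ij}^n\to\lambda$ vaguely. The limit $\lambda$ is the same for all three pairs and has mass at least $1/2$. Let $a_i$ be the height of a line at $s=i-2$. In the coordinates $(a_i,a_j)$ we have $\lambda=\alpha_i\otimes\alpha_j$, because bounded sets of lines correspond to bounded sets of pairs of points in the strips.

Under the normalization of $\lambda$, the variables $a_1,2a_2,a_3$ are thus pairwise independent, and $a_1+a_3=2a_2$. The modulus of each of their characteristic functions is the product of the other two moduli. All three moduli therefore equal $1$ near the origin, so the variables are constant. Hence $\lambda$ is a point mass, and our normalization forces its mass to be exactly $1/2$. It follows that each $\alpha_i$ is a point mass of mass $b=1/\sqrt2$.

Choose $R>1$ larger than the absolute heights of these three atoms, and let $j\ne i$. With probability tending to $b(1-b)$, the sample from $\alpha_i^n$ has $|t|\le R$ and the sample from $\alpha_j^n$ has $|t|\ge100R$. For large $n$, their line then lies outside the unit ball and crosses the $s$-axis within $1/4$ of $i-2$. These three sets of lines, for $i=1,2,3$, are disjoint. Adding their $\lambda_{12}^n$-masses to that of the unit ball gives
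\[
1\ge\tfrac12+3b(1-b)=\tfrac3{\sqrt2}-1>1,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:pinned}
Let $w$ be a measure on the projective plane. For $w^2$-almost every pair $(x,y)$ spanning a null polar line, $\kappa(x,y)=\delta_y$ or $\kappa(y,x)=\delta_x$.
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda(w)$, and let $\beta_\ell$ be the conditional law of the pair given that it spans $\ell$. Call a point \emph{pinned} on $\ell$ if it belongs to $\beta_\ell$-almost every pair. It suffices to show that almost every null polar line has a pinned point. Indeed, if a pinned point differs from $x$, then the conditional law of $y$ given $x$ and $\ell$ is concentrated at that point, and this conditional law is $\kappa(x,y)$. The same holds with $x$ and $y$ exchanged.

\emph{A typical line.} For a line $\ell$ with unit normal $\xi$, let $B_r$ be the set of lines having a unit normal within distance $r$ of $\xi$. Let $T_r=\{x:\dist(x,\ell)\le r\}$ and $m(r)=w(T_r)$. Every line of $B_r$ lies in $T_r$. Fix a countable base of open sets of the plane. By the differentiation theorem, $\Lambda$-almost every $\ell$ has the following properties:
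\begin{itemize}
\item $\Lambda(B_r)\ge cr^2$ for some $c>0$ and all small $r$;
\item $\ell$ is a Lebesgue point, with respect to $\Lambda$, of the indicator of the set of atoms of $\Lambda$, and of $\ell'\mapsto\beta_{\ell'}(A\times A')$ for all basic sets $A,A'$;
\item $\beta_\ell$ is concentrated on pairs of distinct points of $\ell$.
\end{itemize}
Fix a null polar line $\ell$ with these properties. Being null, it is not an atom of $\Lambda$.

\emph{Choice of scales.} Since $\ell$ is polar, $m(r)/r^{1/n}$ is unbounded as $r\to0$, for every $n$. Hence so is $\phi_n(r)=m(r)^n\Lambda(B_r)/r^3$, while $\phi_n$ is bounded away from $r=0$. We can therefore choose $r_n<1/n$ with $\phi_n(r)\le2\phi_n(r_n)$ for all $r\ge r_n$. As $m(r)$ and $\Lambda(B_r)$ are nondecreasing, for every fixed $K\ge1$ we obtain
\begin{equation}\label{eq:scales}
m(Kr_n)/m(r_n)\to1,\qquad\Lambda(B_{Kr_n})\le2K^3\Lambda(B_{r_n}).
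\end{equation}
Write $m_n=m(r_n)$. Pass to a subsequence along which $w|_{T_{r_n}}/m_n$ converges weakly, and let $x_1\in\ell$ be in the support of the limit. We claim that $x_1$ is pinned.

\emph{Three comparable masses.} If it is not, the support of $\beta_\ell$ contains a pair $(x_2,x_3)$ such that $x_1,x_2,x_3$ are distinct. Choose basic neighborhoods $A_i$ of $x_i$ with disjoint closures. Put $a_i=w(A_i\cap T_{r_n})$ and $f_{ij}(\ell')=\beta_{\ell'}(A_i\times A_j)$. There is a constant $K\ge1$ such that every line through a point of $A_i\cap T_r$ and a point of $A_j\cap T_r$, with $i\ne j$, belongs to $B_{Kr}$. Below, $n$ is large and constants may depend on the $A_i$.

The choice of $x_1$ gives $a_1\ge cm_n$. Since $f_{23}(\ell)>0$, we also have $c\Lambda(B_{r_n})\le\int_{B_{r_n}}f_{23}\,d\Lambda\le a_2a_3$. In particular $a_2a_3>0$, and \eqref{eq:scales} gives
\[
\max(a_1a_2,\,a_1a_3)\le\Lambda(B_{Kr_n})\le Ca_2a_3 .
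\]
Thus every $a_i$ is comparable to $m_n$, and $\Lambda(B_{Kr_n})$ is comparable to $m_n^2$.

\emph{Three nearly equal laws.} Let $\alpha_i^n$ be the normalized restriction of $w$ to $A_i\cap T_{r_n}$, let $\lambda_{ij}^n$ be the resulting laws of lines, and write $B=B_{Kr_n}$. The measure $f_{ij}\Lambda|_B$ is the image of $w^2$ on the set of pairs in $A_i\times A_j$ whose line belongs to $B$. This set contains $(A_i\cap T_{r_n})\times(A_j\cap T_{r_n})$ and is contained in $T_{Kr_n}^2$. Hence, in total variation,
\[
\bigl\|f_{ij}\Lambda|_B-a_ia_j\lambda_{ij}^n\bigr\|\le m(Kr_n)^2-m_n^2=o(m_n^2).
\]
Since $\ell$ is a Lebesgue point, we may replace $f_{ij}$ here by the constant $f_{ij}(\ell)$, with a further error $o(m_n^2)$. So each $\lambda_{ij}^n$ is within $o(1)$ of $\Lambda|_B/\Lambda(B)$, whose atoms have total mass $o(1)$.

Choose an affine chart in which $x_i=(i-2,0)$. The $A_i$ can be taken arbitrarily small, so a diagonal sequence contradicts Lemma~\ref{lem:three}.
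\end{proof}

\subsection{Polar Hyperplanes}
In higher dimensions we need to know \emph{which} sample point a polar hyperplane reveals. For $0<\eps<1$, define the measure $w_{F,\eps}$ by
\[
dw_{F,\eps}(u)=\log\frac1{\max(\dist(u,F),\eps)}\,dw(u),
\]
and let $L_\eps(F)$ be its mass. Thus $F$ is polar exactly when $L_\eps(F)\to\infty$ as $\eps\to0$. Order the points of $\PP(E)$ by their values of $L_\eps$, breaking ties by a fixed Borel linear order, and denote the result by $\prec_\eps$. If a tuple $X$ has a polar entry, let $\tp_\eps(X)$ be its $\prec_\eps$-largest polar entry.

\begin{lemma}\label{lem:top}
Let $w$ be a measure on $\PP(E)$. There are Borel maps $t_\eps$ from hyperplanes to points such that $w^d$-almost every tuple $X$ spanning a null polar hyperplane has a polar entry, and satisfies $\tp_\eps(X)=t_\eps(\spn X)$ for all sufficiently small $\eps$.
\end{lemma}
\begin{proof}
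\emph{Adding one point.} Let $y\notin F$, and suppose that $\kappa(F,y)$ exists and gives no mass to $F$. Put $n_\eps=w_{\spn{F,y},\eps}-w_{F,\eps}$ and $C_t=\{u\notin F:\dist(\pi_Fu,\pi_Fy)<e^{-t}\}$. By \eqref{eq:factor},
\[
n_\eps=\int_0^{\log(1/\eps)}w|_{C_t\cap\{\dist(\cdot,F)>\eps e^t\}}\,dt
\ \le\ n'_\eps:=\int_0^{\log(1/\eps)}w|_{C_t}\,dt .
\]
If $\pi_Fy$ is not polar for $\pi_Fw$, these measures have bounded mass. Otherwise $\|n'_\eps\|\to\infty$ and $n'_\eps/\|n'_\eps\|\to\kappa(F,y)$ weakly. In that case, for every $K>0$,
\[
\|n'_\eps-n_\eps\|\le K\|w\|+n'_\eps\{u:\dist(u,F)\le e^{-K}\}.
\]
Divide by $\|n'_\eps\|$, let $\eps\to0$, and then let $K\to\infty$. This shows that $n_\eps/\|n_\eps\|\to\kappa(F,y)$ as well.

\emph{Adding $d$ points.} Let $X=(x_1,\dots,x_d)$ span a null polar hyperplane $H$. After discarding a set of tuples of measure zero, we may assume two things. First, whenever $F$ is spanned by some entries and $x_i\notin F$, the measure $\kappa(F,x_i)$ exists and is concentrated on $\spn{F,x_i}\setminus F$. Second, whenever $F$ is spanned by $d-2$ entries, the projections of the other two satisfy Lemma~\ref{lem:pinned} for $\pi_Fw$.

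Let $\omega$ be a weak limit of $w_{H,\eps}/L_\eps(H)$ along some sequence $\eps\to0$. Put $F_j=\spn{x_1,\dots,x_j}$, and write $w_{H,\eps}$ as the sum of the increments $w_{F_j,\eps}-w_{F_{j-1},\eps}$. By the first paragraph, $\omega$ is a convex combination of the measures $\kappa(F_{j-1},x_j)$. These are concentrated on the disjoint sets $F_j\setminus F_{j-1}$, so the relative mass of the $j$th increment tends to $\omega(F_j\setminus F_{j-1})$. This holds for every ordering of the entries. Taking $j=1$ gives
\begin{equation}\label{eq:weights}
\omega(\{x_i\})=\lim L_\eps(x_i)/L_\eps(H)
\end{equation}
along the sequence. Now take $j=d$, and let $H_i$ be the span of the entries other than $x_i$. We find that $\omega|_{H\setminus H_i}$ is a multiple of $\kappa(H_i,x_i)$, and that it is zero unless $\pi_{H_i}x_i$ is polar for $\pi_{H_i}w$.

\emph{The measure $\omega$ is concentrated on $\{x_1,\dots,x_d\}$.} Otherwise there are $i\ne k$ such that $\omega$ gives positive mass to $W=H\setminus(H_i\cup H_k)$. Then so do both $\kappa(H_i,x_i)$ and $\kappa(H_k,x_k)$. Let $F=H_i\cap H_k$. For the planar measure $\pi_Fw$, the line $H/F$ is null. It is also polar, by \eqref{eq:factor} and the polarity of $\pi_{H_i}x_i$. The two conditional laws in Lemma~\ref{lem:pinned} are the images of $\kappa(H_i,x_i)$ and $\kappa(H_k,x_k)$ under $\pi_F$. So, after exchanging $i$ and $k$ if necessary, $\pi_F\kappa(H_i,x_i)=\delta_{\pi_Fx_i}$. Then $\kappa(H_i,x_i)$ is concentrated on $\spn{F,x_i}=H_k$, which is disjoint from $W$, a contradiction.

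It now follows from \eqref{eq:weights} that $\sum_iL_\eps(x_i)/L_\eps(H)\to1$, and that
\[
J=\{x_i:\ \limsup\nolimits_{\eps\to0}L_\eps(x_i)/L_\eps(H)>0\}
\]
is the set of all atoms of all the limits $\omega$. Thus $J$ depends only on $H$. It is a nonempty set of polar points, and it contains $\tp_\eps(X)$ for all small $\eps$. Let $t_\eps(H)$ be its $\prec_\eps$-largest element. This is a Borel function of $X$ that depends only on $\spn X$, so by Lusin's separation theorem it extends to a Borel function of the hyperplane.
\end{proof}

\subsection{Pencils Cannot Cancel}
For an independent $(d-1)$-tuple $S$, we identify the projective line $\PP(E/\spn S)$ with the \emph{pencil} of hyperplanes that contain $S$. In this way $\pi_Sh$ becomes a signed measure on the hyperplanes of $E$. The next theorem is the core of the proof. For the sake of induction it allows $d=1$ and an arbitrary weighting of the pencils.

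\begin{theorem}\label{thm:pencils}
Let $\dim E=d+1\ge2$. Let $w$ be a measure on $\PP(E)$, and let $h=gw$, where $g$ is a bounded Borel function. Let $M\ll w^{d-1}$ be a measure on independent $(d-1)$-tuples. Suppose that $\sigma_S=\pi_Sh$ has total mass zero and no atoms for $M$-almost every $S$, and that
\begin{equation}\label{eq:balance}
\int\sigma_S\,dM(S)=0 .
\end{equation}
Then $\sigma_S=0$ for $M$-almost every $S$.
\end{theorem}
\begin{proof}
We use induction on $d$. For $d=1$ the only tuple is empty and there is nothing to prove. Let $d\ge2$.

By an \emph{invariant} we mean a Borel label $z$, assigned to both tuples and hyperplanes, such that $z(H)=z(S)$ for $M$-almost every $S$ and $|\sigma_S|$-almost every $H$. Given an invariant, \eqref{eq:balance} also holds for almost every conditional measure of $M$ given $z$. To see this, integrate $\psi(z(H))\Phi(H)$ against \eqref{eq:balance}, for all bounded Borel $\psi$ and a countable dense set of continuous $\Phi$. So we may treat each value of an invariant separately.

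\emph{Step 1: subspaces of positive mass.} For a subspace $F$, let $c(F)$ be its smallest subspace with $w(c(F))=w(F)$. Each nonzero value of $c$ is spanned by a set of tuples of positive measure, so $c$ takes countably many values. If $H$ is in the pencil of $S$ and is not an atom of $\pi_Sw$, then $c(H)=c(\spn S)$. As $\sigma_S$ has no atoms, $c$ is an invariant.

Consider a value $Z\ne0$ of $c$, with $j=\dim Z$. From each $S$ with this value, select the first set of $d-1-j$ entries that projects to a basis of $\spn S/Z$. The law of the projected entries is absolutely continuous with respect to $(\pi_Zw)^{d-1-j}$. The induction hypothesis for $\pi_Zw$ and $\pi_Zh$ gives $\sigma_S=0$ for almost all these $S$. We may therefore assume that $\spn S$ is null for $M$-almost every $S$.

\emph{Step 2: polar points.} Let $Y_S$ be the set of $y\notin\spn S$ such that $\spn{S,y}$ is null. Only countably many hyperplanes of the pencil are not null, and $\sigma_S$ has no atoms. Hence $\sigma_S$ is the image of $h|_{Y_S}$. Define a measure $Q\ll w^d$ by
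\[
dQ(S,y)=1_{Y_S}(y)\,|g(y)|\,dw(y)\,dM(S).
\]
By \eqref{eq:balance}, and because each $\sigma_S$ has mass zero, all bounded Borel functions $\Phi,\Psi$ satisfy
\begin{equation}\label{eq:test}
\int\bigl(\Phi(\spn{S,y})-\Psi(S)\bigr)\sgn g(y)\,dQ=0 .
\end{equation}

Let $\rho_\eps(x)=w\{u:u\prec_\eps x\}$ and $s_\eps(x)=(1+\rho_\eps(x))\sgn g(x)$. For a tuple $X$, put $f_\eps(X)=s_\eps(\tp_\eps X)$ if $X$ has a polar entry, and $f_\eps(X)=0$ otherwise. For a hyperplane, put $\Phi_\eps(H)=s_\eps(t_\eps(H))$ if $H$ is polar, and $\Phi_\eps(H)=0$ otherwise. By Lemma~\ref{lem:top}, $Q$-almost every $(S,y)$ satisfies $f_\eps(S,y)=\Phi_\eps(\spn{S,y})$ for all small $\eps$. Bounded convergence and \eqref{eq:test} give
\begin{equation}\label{eq:limit}
\int\bigl(f_\eps(S,y)-f_\eps(S)\bigr)\sgn g(y)\,dQ\longrightarrow0 .
\end{equation}

Let $A_\eps$ be the event that $y$ is polar and $y=\tp_\eps(S,y)$. Outside $A_\eps$, the integrand in \eqref{eq:limit} is zero. On $A_\eps$ it is at least $1$ if $S$ has no polar entry, and at least $\rho_\eps(y)-\rho_\eps(\tp_\eps S)\ge0$ otherwise. No point of $Y_S$ is an atom of $w$. By the probability integral transform, the points of $Y_S$ at which $\rho_\eps$ lies in a given interval of length $\eta$ have $w$-mass at most $\eta$. Thus, for $0<\eta<1$, Markov's inequality and \eqref{eq:limit} give
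\[
\limsup_{\eps\to0}Q(A_\eps)\le\eta\,\|g\|_\infty\|M\| .
\]
Hence $Q(A_\eps)\to0$. Choose $\eps_n\to0$ with $\sum_nQ(A_{\eps_n})<\infty$. Then $Q$-almost every $(S,y)$ falls into one of two cases, by Lemma~\ref{lem:top}:
\begin{itemize}
\item $S$ has a polar entry, and $t_{\eps_n}(\spn{S,y})=\tp_{\eps_n}(S)$ for all large $n$; or
\item no entry of $(S,y)$ is polar, and $\spn{S,y}$ is not polar.
\end{itemize}

Let $z(S)$ be the first point, in the fixed Borel order, that equals $\tp_{\eps_n}(S)$ for infinitely many $n$. Define $z(H)$ for polar $H$ in the same way from $t_{\eps_n}(H)$, whenever this sequence takes finitely many values. Give the label $*$ to all remaining tuples and hyperplanes. The two cases show that $z$ is an invariant.

Given a value $z\ne*$, the tuple $S$ contains the point $z$. For almost every such value, the conditional law of the other $d-2$ entries is absolutely continuous with respect to $w^{d-2}$, since $M\ll w^{d-1}$. The induction hypothesis in $E/\spn z$ gives $\sigma_S=0$ for almost all these $S$. Only the value $*$ remains. We may therefore assume that $|\sigma_S|$-almost every hyperplane is not polar, for $M$-almost every $S$.

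\emph{Step 3: finite potentials.} For a subspace $F$ that is not polar, put
\[
U(F)=\int\log\frac1{\dist(x,F)}\,dh(x),
\]
and put $U(F)=0$ otherwise. Let $H$ be a hyperplane in the pencil of $S$ that is not polar. Then $\spn S$ is not polar, and \eqref{eq:factor} gives
\[
G|\sigma_S|(H)<\infty,\qquad U(H)=U(\spn S)+G\sigma_S(H).
\]
By Lemma~\ref{lem:energy}, $\int\arctan U\,d\sigma_S>0$ for almost every $S$ with $\sigma_S\ne0$. By \eqref{eq:balance}, the $M$-integral of this quantity is zero. Hence $\sigma_S=0$ almost everywhere.
\end{proof}

\subsection{From Projections to the Distribution}
\begin{lemma}\label{lem:proj}
Let $\dim E=d+1\ge2$, let $w$ be spanning, and let $h$ be a signed measure with $|h|\le Cw$. If $\pi_Sh=0$ for $w^{d-1}$-almost every independent $S$, then $h=0$.
\end{lemma}
\begin{proof}
The case $d=1$ is trivial. Let $d=2$. By Lemma~\ref{lem:atoms}, $h$ has total mass zero and no atoms. If $h$ is concentrated on a line, choose a point $x$ off that line with $\pi_xh=0$. The projection is injective on the line, so $h=0$.

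Suppose instead that $v=|h|$ is not concentrated on a line. Write $h=gv$ with $g=\pm1$, and use $v$ to define $\kappa$ and the terms null and polar. Since $\pi_xh=0$ for almost every $x$, we have $\int g\,d\kappa(x,y)=0$ for $v^2$-almost every pair. So $\kappa(x,y)$ is almost never a point mass. By Lemma~\ref{lem:pinned}, almost every pair that spans a null line $\ell$ spans a line that is not polar. For such a pair, $Gv(x)$ and $Gv(y)$ are finite. Moreover, \eqref{eq:factor} and $\pi_xh=\pi_yh=0$ give
\begin{equation}\label{eq:const}
Gh(x)=\int\log\frac1{\dist(u,\ell)}\,dh(u)=Gh(y).
\end{equation}

As $v$ has no atoms, only countably many lines are not null, and almost every point lies on at most one of them. If there are no such lines, \eqref{eq:const} holds for almost every pair. If $\ell_0$ is one, \eqref{eq:const} holds for almost every $x\in\ell_0$ and $y\notin\ell_0$, and both sets have positive mass. In either case, $Gv$ is finite and $Gh$ is constant $v$-almost everywhere. Thus $\int\arctan(Gh)\,dh=0$, contradicting Lemma~\ref{lem:energy}. This settles $d=2$.

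For $d>2$, induction in $E/\spn x$ gives $\pi_xh=0$ for $w$-almost every $x$. For every subspace $K$ of codimension $3$, the measures $\pi_Kw$ and $\pi_Kh$ then satisfy the hypothesis of the planar case, so $\pi_Kh=0$. Choose a hyperplane of $w$-mass zero as the hyperplane at infinity. In the resulting affine space, every linear projection of $h$ onto a plane vanishes. Hence so does the Fourier transform of $h$, and $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
View $\mu$ and $\nu$ as measures on $\PP(\R^{d+1})$. The measure $\mu$ is spanning, so $\Gamma_\mu$ is not concentrated on one hyperplane. Hence $\nu$ is spanning too. Multiply $\nu$ by a positive constant so that $\Lambda(\mu)=\Lambda(\nu)$. Put $h=\nu-\mu$, $\mu_t=\mu+th$ and $w=\mu_{1/2}$. Let $M$ be the restriction of $\int_0^1\mu_t^{d-1}\,dt$ to independent tuples. On these tuples, $M$ and $w^{d-1}$ have the same sets of measure zero. By multilinearity,
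\[
0=\Lambda(\nu)-\Lambda(\mu)=d\cdot\int\pi_Sh\,dM(S).
\]
Lemma~\ref{lem:matroid} supplies the remaining hypothesis of Theorem~\ref{thm:pencils}, so $\pi_Sh=0$ for almost every $S$. Lemma~\ref{lem:proj} gives $h=0$. The two original measures are therefore proportional, and so equal. The statement about $D_\mu$ follows from Theorem~\ref{thm:radon}.
\end{proof}

\section{Discussion and Possible Directions for Future Research}
Theorem~\ref{thm:main} justifies comparing data sets through their HDD functions. By the law of large numbers for U-statistics, the depth of an empirical measure converges almost surely to the depth of the sampled distribution. Let $\mu_n$ and $\nu_n$ be empirical measures from two full-dimensional distributions. Then $\int(D_{\mu_n}-D_{\nu_n})^2e^{-\|q\|^2}dq$ converges almost surely, and its limit is zero exactly when the distributions are equal. Our proof gives no rate, so it would be useful to bound the distance between two distributions in terms of the distance between their depths. Any such bound must deteriorate as the distributions approach a hyperplane.

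We have proved uniqueness, but have not given a reconstruction algorithm. One could ask for an efficient method that approximates $\mu$ from a sample of its hyperplanes, and for a description of the measures that occur as hyperplane laws.

Finally, Durocher and Mashghdoust \cite{hdd} suggest a line distance depth, defined by the lines through pairs of data points. Corollary~\ref{cor:flats} shows that the law of such a line determines any distribution that is not concentrated on a line. For $d\ge3$ we have no analogue of Theorem~\ref{thm:radon}, and we leave open whether line distance depth determines the distribution.

\end{document}
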